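# Optimal work and linear speedup for the Lagrangian dual of two-stage stochastic programs with many scenarios

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the parallel cost of computing the Lagrangian dual bound of a two-stage stochastic program, possibly nonconvex, when scenarios are numerous compared with processors. There are $m$ scenarios and $n$ first-stage variables. Bounds on the data and the multipliers are given, scenarios are accessed only through a subproblem solver, and time is counted in subproblem solves. For accuracy $\epsilon$ relative to the given bounds, let $L=\log_2(1/\epsilon)$. We give an algorithm whose expected time on $p$ processors is
$$O\big(mnL/p+n^2L^2\log 2p\big).$$
For small $\epsilon$, every randomized algorithm needs $\Omega(mnL)$ solves. The time is therefore optimal up to an absolute constant whenever $p\log 2p\le m/(nL)$. Scenarios never move between processors. Communication consists of $O(nL)$ sums of vectors of length $n+2$, together with scalar reductions. Subproblems need only be solved to within a fixed fraction of the current gap. The main tool is a procedure that produces a whole sequence of Lagrangian cuts for a scenario while charging every unsuccessful attempt to one volume.

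## 1 Introduction and Background

We consider two-stage stochastic programs in split-variable form,
$$
\min_{x,z}\Big\{\frac1m\sum_{i=1}^m f_i(x_i)\;:\;Q_ix_i=z,\ x_i\in X_i\ (i=1,\dots,m),\ z\in\mathbb R^n\Big\}.\tag{1}
$$
Each $X_i$ is nonempty and compact, and may involve integer restrictions. Each $f_i$ is continuous and absorbs the scenario probability. Relaxing the constraints $Q_ix_i=z$ gives
$$
\phi_i(\omega_i):=\min_{x\in X_i}\{f_i(x)+\omega_i^\top Q_ix\},\qquad \phi(\omega):=\frac1m\sum_i\phi_i(\omega_i).
$$
The dual problem studied here is
$$
\zeta:=\max\Big\{\phi(\omega):\ \sum_i\omega_i=0,\ \|\omega\|_\infty\le1\Big\},\tag{2}
$$
under the normalization
$$
|f_i(x)|\le1,\qquad\|Q_ix\|_1\le1\qquad(x\in X_i).\tag{3}
$$
Suppose the original data satisfy $|f_i|\le F$ and $\|Q_ix\|_1\le G$, and some optimal multiplier has entries bounded by $R$. Rescaling then gives (2) and (3), the value $\zeta$ is the usual Lagrangian bound, and errors are measured relative to $\max\{F,RG\}$. Throughout, $0<\epsilon\le1/2$ and $L:=\log_2(1/\epsilon)$. All implied constants are absolute.

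A *solve* takes $(i,\omega_i,\delta)$ and returns $x\in X_i$ with
$$f_i(x)+\omega_i^\top Q_ix\le\phi_i(\omega_i)+\delta.$$
Its answer depends only on its input. For stochastic mixed-integer linear programs, a solve is a mixed-integer linear program, and we take it as the unit of time. The $p\le m$ processors communicate by *reductions*: each contributes a vector, and all receive the sum or the lexicographic minimum. Reductions and other arithmetic are counted separately from time.

A method for (2) faces two requirements.

**Economy of work:** it should use as few solves as possible.

**Scalability:** those solves should spread evenly over the processors, with distributed storage and little communication.

Problem (2) underlies the dual decomposition of Carøe and Schultz [5]. Lubin et al. [16] parallelize the master problem of a proximal bundle method for it. Boland, Christiansen, Dandurand, Eberhard and Oliveira [2], whose paper is our starting point, combine the augmented Lagrangian method with simplicial decomposition and Gauss–Seidel steps; see also [3]. Their processors keep local inner approximations and exchange only sums. They prove convergence, observe good speedup when scenarios are numerous, and ask for a basis on which to solve subproblems inexactly. Their speedup is measured against the same method on one processor, which leaves open how it compares with the best serial method. The general bounds for bundle methods are polynomial in $1/\epsilon$ [14].

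Three approaches give bounds polynomial in $L$.

1. The center-of-gravity method [18], applied directly to (2), works in dimension $(m-1)n$. It uses $O(m^2nL)$ solves.
2. One can work in the space of $z$ with Lagrangian cuts [6, 17, 19], computing each cut by an inner cutting-plane method. This parallelizes well but uses about $mn^2L^2$ solves.
3. The method of Dong, Jiang, Lee, Padmanabhan and Ye [7], applied to (2), uses $O(mnL)$ solves up to logarithmic factors in $m$ and $n$. It selects one block at a time by a central computation in dimension of order $mn$. Its distributed version [9] controls the total number of bits sent.

The second approach is scalable and the third is economical. We show that both properties can be had together. Our algorithm uses $O(mnL)$ solves when run serially (Theorem 1). Its expected time on $p$ processors is $O(mnL/p+n^2L^2\log2p)$ (Theorem 2). For $m\ge2$ and $\epsilon\le1/864$, no algorithm uses fewer than $\Omega(mnL)$ solves (Theorem 3). When $p\log2p\le m/(nL)$, the time bound improves on the second approach by a factor of order $nL$, and on the third by a factor of order $p$.

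The closest work is [7]. From it we take the idea of moving an interior point toward the centroid of an outer approximation, while measuring each inner approximation by its universal barrier. What is new is that the scenarios move independently of one another. Each adjusts its own objective target by doubling, and they interact only through a common stopping time. This reduces the number of master iterations to $O(nL)$, whatever the value of $m$. We also use the level sets of [15] and the optimistic execution of [12].

Section 2 treats one scenario. Section 3 gives the algorithm, its parallel execution, and a version for nonlinear convex objectives with linear subproblems. Section 4 proves the lower bound, and Section 5 concludes. The main text uses exact centroids; Appendix A replaces them by sampling.

## 2 Generating cuts in a single scenario

We use Grünbaum's theorem [10]: every closed halfspace containing the centroid of a convex body contains at least a fraction $1/e$ of its volume.

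Fix a scenario $i$. We identify $a=(\alpha,\omega)\in\mathbb R\times\mathbb R^n$ with the affine function $a(z):=\alpha-\omega^\top z$. We call $a$ a *cut* if
$$\|\omega\|_\infty\le1\quad\text{and}\quad-4\le\alpha\le\phi_i(\omega).$$
Cuts form a convex set because $\phi_i$ is concave. By (3), $|\phi_i|\le2$ on the cube, so $(-2,\omega)$ is a cut whenever $\|\omega\|_\infty\le 1$.

A *column* is a pair $(v,y)=(f_i(x),Q_ix)$ with $x\in X_i$. A finite nonempty set $D$ of columns defines a polytope of candidate cuts,
$$
A:=\{(\alpha,\omega):\ \|\omega\|_\infty\le1,\ \ -3\le\alpha\le v+\omega^\top y\ \text{ for all }(v,y)\in D\}.
$$
Whatever $D$ is,
$$
[-3,-2]\times[-1,1]^n\ \subseteq\ A\ \subseteq\ [-3,2]\times[-1,1]^n.\tag{4}
$$
Put $d:=n+2$ and $C:=\{s(1,a):s\ge0,\ a\in A\}\subset\mathbb R^d$. For a *target* $(z,\lambda)\in\mathbb R^n\times\mathbb R$, let $g_{z,\lambda}$ be the linear functional on $\mathbb R^d$ determined by
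$$g_{z,\lambda}(1,a)=\lambda-a(z).$$

The state of the scenario consists of $D$, a clock $t\ge1$, and a functional $c=t\,g_{\bar z,\theta}$. Initially $D$ holds one column, $t=1$ and $(\bar z,\theta)=(0,3)$. To *move* toward $(z,\lambda)$ for a duration $\Delta$ is to replace $(t,c)$ by $(t+\Delta,\ c+\Delta g_{z,\lambda})$. Thus $(\bar z,\theta)$ is a running average of its initial value and the targets. The clock is a weight and is unrelated to computing time.

Progress is measured by
$$
V(c):=\frac1{d!}\int_Ce^{-c(b)}\,db.
$$
Up to normalization, $\log V$ is the universal barrier of the cone dual to $C$ [11].

**Lemma 1.**

(a) $V(c)$ is finite if and only if
$$
\theta>\min\{v+\|y-\bar z\|_1:(v,y)\in\operatorname{conv}D\}.\tag{5}
$$
In that case $P:=\{b\in C:c(b)\le1\}$ is a convex body, and
$$
V(c)=\operatorname{vol}P=\frac1d\int_Ac(1,a)^{-d}\,da.\tag{6}
$$

(b) $V$ is lower semicontinuous and log-convex. On its domain it is differentiable and strictly convex. Its derivative in a direction $g$ is $-(d+1)V(c)\,g(\bar b)$, where $\bar b$ is the centroid of $P$.

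(c) Write $\bar b=s(1,\alpha,\omega)$. Adding to $D$ a column with $v+\omega^\top y<\alpha$ multiplies $V(c)$ by at most $1-1/e$.

*Proof.* (a) If $c$ is positive on $C\setminus\{0\}$, the integral converges. If $c(b_0)\le0$ for a nonzero $b_0\in C$, it diverges, as one sees by translating a ball in $C$ by multiples of $b_0$. Positivity means that $\theta$ exceeds
$$
\max_{a\in A}a(\bar z)=\max_{\|\omega\|_\infty\le1}\ \min_{(v,y)\in D}\{v+\omega^\top(y-\bar z)\}.
$$
By the minimax theorem, this is the right-hand side of (5).

Writing $e^{-c(b)}=\int_{c(b)}^\infty e^{-r}dr$ and using homogeneity gives
$$
\int_Ce^{-c}=d!\operatorname{vol}P,\qquad\int_Cg\,e^{-c}=(d+1)!\int_Pg\tag{7}
$$
for every linear $g$. Integration over $s$ in the coordinates $b=s(1,a)$ gives the last expression in (6).

(b) Fatou's lemma gives lower semicontinuity, and Hölder's inequality gives log-convexity. Strict convexity follows from that of the exponential. To obtain the derivative, differentiate under the integral and use (7).

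(c) The new body is the intersection of $P$ with a halfspace that excludes $\bar b$. Apply Grünbaum's theorem. ∎

The following procedure tries to improve a given cut $a^0$ at a point $z$. It calls the solver only when further movement would increase $V$.

**Algorithm 1** (one run of a scenario)

*Input:* a point $z$, a base cut $a^0$, a tolerance $\delta$, and a horizon $t^+>t$.

1. Set $j\leftarrow0$ and $a\leftarrow a^0$.
2. Set $\lambda\leftarrow a^0(z)+2^{j+1}\delta$. Move toward $(z,\lambda)$ for the duration $\Delta\in[0,t^+-t]$ that minimizes $V(c+\Delta g_{z,\lambda})$. If now $t=t^+$, stop.
3. Let $s(1,\alpha,\omega)$ be the centroid of $P$. Perform the solve $(i,\omega,\delta)$, obtaining a column $(v,y)$.
   - If $v+\omega^\top y<\alpha$, add $(v,y)$ to $D$. This is a *column event*.
   - Otherwise set $a\leftarrow(\alpha-\delta,\omega)$ and $j\leftarrow j+1$. This is a *cut event*.
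4. Return to Step 2.

A run may be interrupted between events, including partway through a move. The clock value of the next event can always be computed without a solve.

**Proposition 1.** Let a scenario perform any sequence of runs, each starting from the state at which the previous one stopped or was interrupted. Suppose that always $\|z\|_1\le5$, $\epsilon/8\le\delta\le1$ and $t^+\le t_{\max}$. Then:

(a) Inequality (5) holds throughout.

(b) Throughout each run, $a$ is a cut,
$$a(z)\ge a^0(z)+(2^j-1)\delta,\tag{8}$$
and $j\le\log_2(1+128/\epsilon)$.

(c) All the runs together contain at most $3\ln\big(5(33t_{\max})^{n+2}\big)$ column events.

*Proof.* Initially $c(1,\cdot)\ge1$ on $A$, so (4) and (6) give $V\le5\cdot2^n/d$. By convexity, $V$ does not increase during any part of a move. Events do not increase it either. Part (a) follows from Lemma 1(a).

At an event, the minimizing duration was less than its upper limit. The derivative of $V$ in the direction $g_{z,\lambda}$ is therefore nonnegative. By Lemma 1(b),
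$$\alpha-\omega^\top z\ge\lambda.$$
At a cut event we also have $\phi_i(\omega)\ge v+\omega^\top y-\delta\ge\alpha-\delta\ge-4$. Hence the new $a$ is a cut with $a(z)\ge\lambda-\delta$, which is (8) for the new $j$. For $j=0$, (8) is trivial. Every cut has its value at $z$ in $[-9,7]$, so $(2^j-1)\delta\le16$. This proves (b).

By (8), every target satisfies
$$\lambda\le2a(z)-a^0(z)+2\delta\le25.$$
Every element of $A$ has value at least $-8$ at $z$. Thus $g_{z,\lambda}(1,\cdot)\le33$ on $A$, and the same bound holds for the initial functional. Consequently $c(1,\cdot)\le33t$ on $A$. By (4) and (6),
$$V\ge 2^n(33t_{\max})^{-d}/d.$$
Each column event lowers $\ln V$ by at least $\ln\frac e{e-1}>\frac13$. Comparison with the initial bound proves (c). ∎

**Remark 1.** The bound in (c) depends neither on the number of runs nor on the distances between their points $z$. This is the source of the saving over computing each Lagrangian cut separately.

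## 3 Main algorithm

The master problem has only $n$ variables. After $k$ passes, in which scenario $i$ has supplied cuts $a_i^1,\dots,a_i^k$, its model is
$$
\ell(z):=\max\{\|z\|_1-2,\ \bar a^1(z),\dots,\bar a^k(z)\},\qquad\bar a^l:=\frac1m\sum_ia_i^l.
$$
This function is convex, coercive, and 1-Lipschitz for $\|\cdot\|_1$.

Let $\underline\zeta:=\min\ell$. Linear programming duality gives convex weights $\nu_0,\dots,\nu_k$ and a vector $u\in[-1,1]^n$ such that
$$\nu_0(-2-u^\top z)+\sum_l\nu_l\bar a^l(z)=\underline\zeta\quad\text{for all }z.$$
Each scenario can form its own *base cut*
$$a_i^0=(\alpha_i^0,\omega_i^0):=\nu_0(-2,u)+\sum_l\nu_la_i^l.$$
These satisfy
$$
\frac1m\sum_ia_i^0(z)=\underline\zeta\quad\text{for all }z.\tag{9}
$$
In particular, $\omega^0$ is feasible for (2) and $\phi(\omega^0)\ge\underline\zeta$.

**Algorithm 2**

1. Obtain one column for each scenario and initialize the states as in Section 2.
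2. *Start an epoch.* Compute $\underline\zeta$, the base cuts, and $\overline\zeta:=\frac1m\sum_i\theta_i$. If $\overline\zeta-\underline\zeta\le\epsilon$, return $\omega^0$. Otherwise set $\delta\leftarrow(\overline\zeta-\underline\zeta)/8$ and $t^+\leftarrow2t$.
3. *Start a pass.* Let $z$ be the centroid of $S:=\{\ell\le\underline\zeta+2\delta\}$.
4. Start Algorithm 1 in every scenario with input $(z,a_i^0,\delta,t^+)$. Order the events by clock value, then by scenario index, then by position within the run. The *stopping event* is the first one after which
$$\sum_i2^{j_i}\ge3m.$$
Interrupt all runs at its clock value, keeping exactly the events up to and including it. If there is no stopping event, let all runs reach $t^+$.
5. Add the average of the current cuts $a_i$ to $\ell$. If $t<t^+$ and $\min\ell<\underline\zeta+\delta$, go to Step 3. Otherwise go to Step 2.

The quantities set in Step 2 stay fixed during an epoch. Between passes all scenarios have the same clock $t$. They also have the same $\bar z$, because they have moved toward the same points $z$ for the same durations.

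**Lemma 2.** From one epoch to the next, $\overline\zeta$ does not increase and $\overline\zeta-\underline\zeta$ is multiplied by at most $7/8$. There are at most $E:=\lceil\log_{8/7}(5/\epsilon)\rceil$ epochs, and Proposition 1 applies with $t_{\max}=2^E$.

*Proof.* We argue by induction over epochs. Initially $\overline\zeta=3$ and $\underline\zeta=-2$. So in any epoch that is reached, $\epsilon/8<\delta\le5/8$. Every $z\in S$ satisfies $\|z\|_1-2\le\overline\zeta\le3$. The clock at most doubles in an epoch. These are the hypotheses of Proposition 1.

Before a stopping event, (9) shows that the average objective target is
$$
\frac1m\sum_i\lambda_i=\underline\zeta+\frac{2\delta}m\sum_i2^{j_i}<\underline\zeta+6\delta.
$$
If the epoch starts at clock $t_0$, it follows that at clock $t$
$$
\frac1m\sum_i\theta_i\le\underline\zeta+\frac{8t_0+6(t-t_0)}t\,\delta.
$$
The right-hand side is at most $\overline\zeta$, and it equals $\underline\zeta+7\delta$ at $t=2t_0$. An epoch ends either at that clock value or with $\min\ell\ge\underline\zeta+\delta$. Since $\min\ell$ never decreases, the next gap is at most $7\delta$ in both cases. ∎

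**Lemma 3.** Algorithm 2 makes at most $N=O(nL)$ passes.

*Proof.* At the start of a pass, a minimizer $z_0$ of $\ell$ satisfies $\ell(z_0)<\underline\zeta+\delta$. Hence $S$ contains an $\ell_1$-ball of radius $\epsilon/8$. It lies in one of radius $5$.

Suppose the pass is not the last of its epoch. Then it has a stopping event, so (8) and (9) show that the new average cut satisfies $\bar a(z)\ge\underline\zeta+2\delta$. This cut is not constant, since otherwise the epoch would end. The next set $S$ lies in the halfspace $\{\bar a\le\bar a(z)\}$, so its volume is at most $(1-1/e)\operatorname{vol}S$.

Suppose instead that the pass is the last of its epoch, and let $\ell$ be the model at its start. Any point $z'$ in the first level set of the next epoch satisfies $\ell(z')\le\overline\zeta=\underline\zeta+8\delta$. By convexity, $z_0+(z'-z_0)/7\in S$. The volume therefore grows by a factor of at most $7^n$.

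Combining these estimates bounds the number of passes by
$$E+3n\big(\ln(40/\epsilon)+E\ln7\big).\qquad∎$$

**Theorem 1.** Under (3), Algorithm 2 can be run with $O(mnL)$ solves, each with tolerance one eighth of the gap at the start of its epoch. It returns $\omega^0$ feasible for (2). It also provides $\bar z$ and $(\bar v_i,\bar y_i)\in\operatorname{conv}D_i$ such that
$$
\phi(\omega^0)\le\zeta\le\frac1m\sum_i\big(\bar v_i+\|\bar y_i-\bar z\|_1\big)\le\phi(\omega^0)+\epsilon.\tag{10}
$$

*Proof.* Let $(\bar v_i,\bar y_i)$ attain the minimum in (5). For every feasible $\omega$,
$$
\phi(\omega)\le\frac1m\sum_i\big(\bar v_i+\omega_i^\top(\bar y_i-\bar z)\big)\le\frac1m\sum_i\big(\bar v_i+\|\bar y_i-\bar z\|_1\big)<\overline\zeta.
$$
At termination, $\overline\zeta\le\underline\zeta+\epsilon\le\phi(\omega^0)+\epsilon$. This proves (10).

Execute the events in their prescribed order, so that only kept events are executed. By Proposition 1(c) and Lemma 2, each scenario has $O(nL)$ column events in total. Before the stopping event of a pass,
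$$\sum_ij_i\le\sum_i(2^{j_i}-1)<2m,$$
so a pass keeps at most $2m$ cut events. Initialization needs $m$ solves, for which any tolerance will do. The total is at most $m+O(mnL)+2mN$. ∎

### 3.1 Distribution over processors

Within a pass, the complete list of events of a scenario does not depend on the other scenarios. They affect only where the list is truncated. Processors can therefore run ahead and discard the excess afterwards. By Proposition 1, every complete list has at most $K=O(nL)$ events.

Assign each scenario once, independently and uniformly at random, to a processor. Every processor holds a copy of $\ell$. Put
$$B:=\lceil m/p+K\ln2p\rceil.$$
Step 4 is carried out as follows.

1. Each processor executes the next $B$ events of its own scenarios in the prescribed order, or all that remain. We call this a *batch*.
2. One reduction finds the earliest unexecuted event. A second computes $\sum_i2^{j_i}$ from the events preceding it, or from all events if none remains. If the sum is below $3m$ and events remain, another batch follows.
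3. If the sum is at least $3m$, the stopping event is located among the executed cut events by binary search with uniformly random pivots. Each search step takes one reduction to choose the pivot and one to evaluate the sum there.
4. Each scenario returns to the state prescribed by Algorithm 2 and discards all later events.

One further reduction, of $n+2$ numbers, gives the sums of the cuts $a_i$ and of the values $\theta_i$.

**Theorem 2.** Under (3), this execution returns the same output as the serial one, in expected time
$$
O\Big(\frac{mnL}p+n^2L^2\log2p\Big).
$$
It uses $O(nL)$ reductions of $n+2$ numbers and, in expectation, $O(nL\log(2mL))$ reductions of $O(1)$ numbers. The stored columns, cuts and events occupy $O(n^2L)$ numbers per scenario, as does each copy of the master problem.

*Proof.* The kept events are exactly those of the serial execution. In particular, the number $k_i\le K$ of events that scenario $i$ keeps in a given pass does not depend on the assignment.

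Let $Y_r$ be the number of kept events on processor $r$ in that pass, and let $Y:=\max_rY_r$. Since $e^x-1\le2x$ on $[0,1]$,
$$
\mathbb Ee^{Y_r/K}=\prod_i\Big(1+\frac{e^{k_i/K}-1}p\Big)\le\exp\Big(\frac{2\sum_ik_i}{pK}\Big).
$$
Summing over $r$ and applying Jensen's inequality gives
$$
\mathbb EY\le\frac2p\sum_ik_i+K\ln p.\tag{11}
$$
The same argument covers initialization.

Each processor executes its kept events before any others. Once all kept events have been executed, the test after the batch ends the pass. The pass therefore has at most $Y/B+1$ batches and takes time at most $Y+B$.

Sum over passes, using (11), Lemma 3 and Theorem 1. The expected time is $O(mnL/p+NB)$, which is the stated bound. Because $B\ge m/p$ and $B\ge K\ln p$, the expected number of batches is $O(nL)$.

By Proposition 1(b), a pass executes $O(mL)$ cut events. Its binary search thus takes $O(\log(2mL))$ steps in expectation. Finally, each scenario stores $O(nL)$ columns, cuts and events, and the master stores $O(nL)$ cuts. Each of these takes $O(n)$ numbers. ∎

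### 3.2 Nonlinear objectives with linear subproblems

For nonlinear convex $f_i$, the method of [2] keeps its subproblems linear by replacing $X_i$ with $\operatorname{conv}X_i$ in the definition of $\phi_i$. Denote the resulting function by $\phi_i^C$. The corresponding bound can also be computed here.

**Corollary 1.** Let $f_i(x)=l_i(x)+h_i(R_ix)$. Suppose that $l_i$ is linear, $R_i$ has $r$ rows, and $h_i$ is a known convex function, 1-Lipschitz for $\|\cdot\|_1$, with $h_i(0)=0$. Suppose also that $|l_i|\le1/2$ and $\|Q_ix\|_1,\|R_ix\|_1\le1/3$ on $X_i$. Then (2), with $\phi_i^C$ in place of $\phi_i$, can be solved to accuracy $\epsilon$ using only linear objectives over the sets $X_i$. The bounds of Theorems 1 and 2 hold with $n+r$ in place of $n$.

*Proof.* Use the set $X_i\times\{w:\|w\|_1\le1/3\}$, the objective $l_i(x)+h_i(w)$, and the coupling map $(Q_ix,\ R_ix-w)$. These satisfy (3). Evaluating their dual function $\phi_i'(\omega_i,u_i)$ splits into a linear problem over $X_i$ and an explicit convex problem in $w$.

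By the minimax theorem, $\max_{\|u_i\|_\infty\le1}\phi_i'(\omega_i,u_i)$ equals
$$
\min_{x\in\operatorname{conv}X_i,\ \|w\|_1\le1/3}\big\{l_i(x)+h_i(w)+\|R_ix-w\|_1+\omega_i^\top Q_ix\big\}.
$$
The Lipschitz condition makes $w=R_ix$ optimal, so this value is $\phi_i^C(\omega_i)$.

Run Algorithm 2 with the master restricted to $\mathbb R^n\times\{0\}$. Identity (9) then gives $\sum_i\omega_i^0=0$ and places no condition on the $u_i$. Since $\bar z$ lies in this subspace, the upper bound in the proof of Theorem 1 holds for all such multipliers. The remaining arguments are unchanged, with the volume of $S$ taken in the subspace. ∎

## 4 A matching lower bound

The construction below adapts the bisection instances of Nemirovski and Yudin [18] and the string-guessing argument of Braun, Guzmán and Pokutta [4]. A related bound for sums of functions appears in [7]. We give a proof for randomized algorithms under the normalization (3).

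**Theorem 3.** Let $m\ge2$, $\epsilon\le1/864$ and $M:=\lfloor\log_{12}(1/(72\epsilon))\rfloor$. Consider a randomized algorithm that accesses scenarios only through solves. Suppose that, on every instance satisfying (3), it returns a feasible $\omega$ with $\phi(\omega)\ge\zeta-\epsilon$ with probability at least $2/3$. Then its expected number of solves is at least $mnM/48$ on some instance. This holds even for exact solves, finite $X_i$ and linear $f_i$.

*Proof.* For sign vectors $s^1,\dots,s^M\in\{-1,1\}^n$, put $w^0:=0$ and $w^l:=w^{l-1}+4^{-l}s^l$. Define
$$
h(\omega):=\max_{1\le l\le M}3^{-l}\big(\|\omega-w^l\|_\infty-4^{-l}/3\big).
$$
Since $\|w^{l'}-w^l\|_\infty\le4^{-l}/3$ for $l'\ge l$, we have $h(w^M)\le0$. A minimizer of $h$ lies in $[-1,1]^n$.

The function $-h$ is the dual function of the scenario whose feasible points are the columns
$$
\big(3^{-l}(\pm w^l_j+4^{-l}/3),\ \mp3^{-l}e_j\big),\qquad 1\le l\le M,\quad 1\le j\le n.
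$$
These satisfy (3). Let the solver break ties by smallest $l$, then smallest $j$, then the upper sign.

Take $m':=\lfloor m/2\rfloor$ such scenarios, with independent uniform signs. Give each remaining scenario the single column $(0,0)$. The remaining scenarios can balance any multipliers of the first $m'$, so
$$\zeta=-\frac1m\sum_{i\le m'}\min h_i.$$

Say that $\omega\in\mathbb R^n$ *misses* the sign $s^l_j$ if $s^l_j(\omega_j-w_j^{l-1})\le0$. In that case
$$|\omega_j-w_j^l|=|\omega_j-w_j^{l-1}|+4^{-l},$$
so $\varrho:=\|\omega-w^l\|_\infty\ge4^{-l}$. The term of level $l$ in $h(\omega)$ is at least $\frac23 3^{-l}\varrho$. Every later term is at most $\frac49 3^{-l}\varrho$. Later levels therefore do not affect the solver's answer, and
$$
h(\omega)-\min h\ge\tfrac23\,12^{-M}.\tag{12}
$$

At each solve, reveal previously hidden signs of that scenario, level by level. Within a level, proceed in decreasing order of $|\omega_j-w_j^{l-1}|$, breaking ties by smallest $j$. Stop at the first newly revealed sign that $\omega$ misses, or when no signs remain.

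The revealed signs determine the answer. Later levels are dominated, as just shown. A hidden coordinate of the current level contributes no more than the missed coordinate, and loses any tie.

Given the past, each newly revealed sign is missed with probability at least $1/2$. A solve reveals at most one missed sign. The expected number of revealed signs is therefore at most twice the expected number of solves.

Suppose the expected number of solves is at most $m'nM/16$. Then, in expectation, at most $m'/8$ scenarios have all their signs revealed. In each of the others, the output misses a hidden sign of the first incomplete level with conditional probability at least $1/2$. The number $H$ of scenarios in which the output satisfies (12) thus has $\mathbb EH\ge7m'/16$.

Since $H\le m'$, it follows that $\mathbb P(H>m'/16)\ge2/5$. On that event, using $m'\ge m/3$,
$$
\zeta-\phi(\omega)>\frac{m'}{16m}\cdot\frac23\,12^{-M}\ge\frac{12^{-M}}{72}\ge\epsilon.
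$$
This contradicts the success probability. Hence the expected number of solves exceeds $m'nM/16\ge mnM/48$ for some choice of signs. ∎

Since $p$ processors complete at most $p$ solves per unit of time, Theorems 2 and 3 combine as follows.

**Corollary 2.** Let $m\ge2$, $\epsilon\le1/864$ and $p\log2p\le m/(nL)$. The optimal worst-case expected time, counted in solves, for solving (2) under (3) to accuracy $\epsilon$ on $p$ processors is
$$
\Theta\Big(\frac{mn\log(1/\epsilon)}p\Big).
$$
It is attained with a fixed assignment of scenarios and with communication by reductions alone.

## 5 Conclusion and future work

For two-stage problems with many scenarios, the architecture used in [2] is sufficient for optimal worst-case performance in the number of solves. Local inner approximations, reductions and inexact subproblem solutions achieve, up to a constant, the time of the best method with unrestricted communication and exact solves.

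Three questions remain. First, we have not shown that the additive term $n^2L^2\log2p$ is necessary, so our bounds do not match when $p$ is close to $m$. Second, the analysis concerns two stages. A multistage version would need to amortize the cuts of the intermediate nodes as well. Third, the method has not been tested numerically. Sampling centroids takes polynomial time but is expensive, and a practical version would need a cheaper substitute for $V$.

## Appendix A: Approximate centroids

Call $\tilde b$ an *$\eta$-centroid* of a convex body $P\subset\mathbb R^d$ with centroid $\bar b$ if $\tilde b\in(1-\eta)\bar b+\eta P$. We use two published facts.

- Given a membership oracle for $P$, an inner ball and an outer ball, one can sample from $P$ within total variation distance $\gamma$ of uniform. The time is polynomial in $d$, $1/\gamma$ and the logarithm of the ratio of the radii [8].
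- If $\Sigma$ is the covariance matrix of the uniform distribution on $P$, then $P$ contains $\{b:(b-\bar b)^\top\Sigma^{-1}(b-\bar b)\le1\}$ [13].

By Markov's inequality, the mean of $k$ such samples is an $\eta$-centroid except with probability $d/(k\eta^2)+k\gamma$. The use of sample means in cutting-plane methods follows [1].

**Proposition 2.** For $\beta\in(0,1)$, Algorithm 2 can be implemented with a number of arithmetic operations and linear programs polynomial in $m,n,L,1/\beta$, the linear programs having polynomial size. On an event of probability at least $1-\beta$, independent of the assignment to processors, Theorems 1 and 2 hold with larger absolute constants.

*Proof.* First assume that every estimate is an $\eta$-centroid, where $\eta\le1/(4d)$. Such a point is the centroid of a translate of $(1-\eta)P$ contained in $P$. Every halfspace containing it therefore holds at least a fraction $(1-\eta)^d/e\ge1/4$ of the volume. So Lemma 1(c) and Lemma 3 hold with $3/4$ in place of $1-1/e$.

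We will maintain $V\le e\cdot5\cdot2^n/d$, with all moves of a scenario together raising $\ln V$ by at most $1$. Let $N,K=O(nL)$ be the resulting bounds on the number of passes and on the number of events in a run. Set
$$\eta:=\frac1{5dN(K+1)}.$$

*Conditioning.* Put $\sigma(c):=\min_{a\in A}c(1,a)$ and $s_0:=1/(33t_{\max})$. By (4), the section of $P$ at first coordinate $s_0$ has volume at least $2^ns_0^{d-1}$. The body $P$ also has a point with first coordinate $1/\sigma(c)$. Comparing the volume of their convex hull with the bound on $V$ gives
$$\sigma(c)\ge\kappa:=s_0^{d-1}/15.$$
Whenever $\sigma(c)\ge\kappa/2$, the body $P$ has explicit inner and outer balls whose ratio of radii is $\exp(O(nL))$. Suitable balls for $S$ were given in Lemma 3.

*Implementing a move.* Write $g=g_{z,\lambda}$. Reject a duration $\Delta$ if $\sigma(c+\Delta g)<\kappa/2$. Otherwise estimate the centroid $\tilde b$ of the corresponding body, and accept $\Delta$ exactly when $g(\tilde b)>0$.

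If $0$ is rejected, perform an event at once. If $0$ and the full duration are both accepted, move to the horizon. Otherwise bisect until an accepted $\Delta_1$ and a rejected $\Delta_2$ satisfy
$$0<\Delta_2-\Delta_1\le\eta\kappa/33.$$
This takes $O(nL)$ steps. Move for the duration $\Delta_2$, and perform the event with the estimate obtained there.

*Effect on the volume.* Let $c_1=c+\Delta_1g$ correspond to an accepted duration, with body $P_1$, centroid $\bar b$ and estimate $\tilde b$. The functional $c-c_1$ is at least $-1$ on $P_1$ and is nonpositive at $\tilde b$. Hence $(c-c_1)(\bar b)\le2\eta$. Log-convexity and Lemma 1(b) give
$$\ln V(c_1)-\ln V(c)\le2(d+1)\eta.$$
In particular, $\sigma(c_1)\ge\kappa$.

Since $|g(1,\cdot)|\le33$ on $A$, the functional $c_2=c+\Delta_2g$ satisfies $c_2\ge(1-\eta)c_1$ on $C$. Thus $\sigma(c_2)\ge\kappa/2$, so $\Delta_2$ was rejected because its estimate has $g(\tilde b)\le0$. This is the inequality needed at an event in Proposition 1. Moreover, $\ln V(c_2)\le\ln V(c_1)+2d\eta$.

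A move therefore raises $\ln V$ by at most $5d\eta$. By convexity, the same is true of an interrupted move. A scenario's history has at most $N(K+1)$ moves, so the assumed bounds follow by induction on moves.

*Probability.* Give each pair of a pass and a scenario its own random bits, and give the copies of the master common bits. The complete event lists are then independent of the assignment. They involve polynomially many estimates, and a union bound makes all of these accurate with probability at least $1-\beta$. Halting if any of the stated limits is exceeded keeps the computation polynomial on the remaining event. ∎
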